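# Reliable Channels in Reserve: Remote Estimation over Hybrid Channels When the Fast Channel Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian autoregressive source with coefficient $a$ is estimated over a fast Gilbert–Elliott channel and $K$ slow reliable channels. Each slow channel has a fixed delay and carries one packet at a time, without preemption. An outage of the fast channel starts with probability $\varepsilon$ and persists with probability $q$. We treat the case $\Lambda=a^2q>1$, in which the fast channel alone cannot keep the error bounded.

For a common delay $d$, we determine the least excess mean-square error over all causal schedulers, encoders and estimators, up to a factor depending only on $a$ and $q$. The result is uniform in $d$, $K$ and $\varepsilon$. For fixed $K$, the error has order $\varepsilon\Lambda^{d+d/(\omega+\cdots+\omega^K)}$, where $\omega=\log a^2/\log\Lambda$. When $d$ is large, attaining this order requires leaving the reliable channels idle almost all the time, although they are free to use. Time-triggered use gives the exponent $d+d/K$, so $K$ channels held in reserve match exponentially many time-triggered ones.

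For unequal delays, a deterministic scheduling problem gives the optimal error up to a factor polynomial in the delays. We also find the error, up to constants, when the fast channel and a single slow channel cannot be used simultaneously.

## I. Introduction

In a networked control system, a sensor reports the state of a process to a remote estimator. If the process is unstable, the estimation error grows exponentially while no packet arrives. Rare, long outages can therefore dominate the mean-square error.

For one lossy channel, this effect is well understood. With independent losses, the error is unbounded above a critical loss probability [3]. With Markovian losses, stability depends on the probability that an outage persists [4]. For a scalar source and a Gilbert–Elliott (GE) channel, the error can be kept bounded exactly when $\Lambda=a^2q<1$. When transmissions are costly, threshold policies are optimal in several single-channel models [5], [6].

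A *hybrid* architecture adds a slow but reliable channel. Pan, Bedewy, Sun and Shroff [2] studied it for the average age of information. Dutta, Singh and Bhatnagar [1], whose work is our starting point, posed the estimation problem and studied the threshold structure of optimal policies. Related channel-selection problems appear in [7], [8]. In all these models, the sensor uses one channel at a time.

Simultaneous use has mainly been analyzed for prescribed policies. Tail bounds on the age for periodic or random updates over parallel channels are given in [9], and two-server systems are analyzed in [10], [11]. Waiting before a transmission can reduce the average age, both with one server [12] and with two [11].

The analysis in [1] assumes $\Lambda<1$. Under that assumption, a slow channel reduces the squared error only by an amount exponentially small in its delay (Remark 1). When $\Lambda>1$, the slow channel is indispensable. We are not aware of earlier work that determines how well a hybrid system can then perform. Our contributions, all for $\Lambda>1$ and fixed delays, are as follows.

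1. For slow channels with arbitrary delays, we define an *effective delay* $D$ through a deterministic scheduling problem. The optimal excess error is $\varepsilon\Lambda^{D}$, up to a factor polynomial in $1+\varepsilon d_{\max}$ (Theorem 1).
2. For a common delay, we find the optimal excess error up to a constant factor, for all $d$, $K$ and $\varepsilon$ (Theorem 2). In particular, $O(\log d)$ slow channels come within a polynomial factor of unlimited slow capacity. Time-triggered operation needs $\Omega(d/\log d)$ channels for this (Proposition 2).
3. The lower bounds cover schemes that use the source values, code their packets, and signal through timing. The upper bounds use timers that never look at the source. For fixed $K$, every order-optimal scheme keeps the slow channels busy for an exponentially small fraction of time (Corollary 1).
4. In the one-channel-at-a-time architecture of [1], the optimal excess error has order $\varepsilon(\varepsilon+q^d)^{1/\omega}(a^4q)^d$ (Theorem 3). Forbidding simultaneous use thus costs a factor exponential in $d$.

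Our policies have familiar ingredients. Sending a backup only after a timeout is the idea of hedged requests [13]. Geometrically growing timers occur in retransmission backoff [14] and in contract scheduling [15]. Our contribution is to identify the right timers and to prove matching lower bounds for all schemes.

Section II states the problem. Section III introduces launch plans, timer policies and blackout runs. Section IV proves the main results, Section V evaluates them in an example, and Section VI concludes. The lemmas behind the lower bounds are in the Appendix.

*Notation:* We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, constants depend only on $a$ and $q$. We write $u_+=\max(u,0)$, and $\mathbf 1$ denotes an indicator.

## II. Problem Formulation

### A. System Model

The source is
$$x(t+1)=ax(t)+w(t),\qquad x(-1)=0,$$
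where $w(-1),w(0),\ldots$ are independent $\mathcal N(0,1)$ variables.

The fast channel has a Markov state $c(t)\in\{0,1\}$, independent of the source, with $c(-1)=1$ and
$$\mathbb P(c(t+1)=0\mid c(t)=1)=\varepsilon,\qquad \mathbb P(c(t+1)=0\mid c(t)=0)=q.$$
Here $\varepsilon,q\in(0,1)$. In the notation of [1], $\varepsilon=p_{10}$ and $q=1-p_{01}$. A packet sent at time $t$ arrives at $t+1$ if the slot is *good*, meaning $c(t)=1$. Otherwise it is lost.

There are $K\ge1$ slow channels with integer delays $d_1,\ldots,d_K\ge2$. The smallest and largest delays are $d_{\min}$ and $d_{\max}$. Sending a packet on a slow channel is called a *launch*. A packet launched on channel $k$ at time $t$ arrives at $t+d_k$, and that channel accepts no other packet before $t+d_k$. Except in Theorem 3, all channels may be used simultaneously.

A *scheme* consists of a sensor and an estimator, which may share an independent random seed $U$.

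- At time $t$, the sensor chooses which channels to use, and what to send, as measurable functions of $U$, the source up to time $t$, and the channel states up to time $t-1$. Packet size is unrestricted.
- The estimate $\hat x(t)$ is a measurable function of $U$, the channel states up to time $t-1$, and the packets that have arrived by time $t$, together with their sending times and channels. The estimator does not observe packets that are lost or still in transit.

**Assumption 1.** $\Lambda:=a^2q>1$.

This assumption holds throughout, except in Remark 1. Define
$$\omega=\frac{\log a^2}{\log\Lambda}>1,\qquad \gamma=\frac1{\omega-1},\qquad S_m=1+\omega+\cdots+\omega^m.$$
We repeatedly use the identities
$$a^2=\Lambda^{\omega},\qquad q=\Lambda^{1-\omega},\qquad \Lambda=q^{-\gamma},\qquad S_m=1+\omega S_{m-1}.$$

**Remark 1.** Suppose instead that $\Lambda<1$. Let $A(t)$ be the time since the last good slot before $t$, and let $v(m)=\sum_{i<m}a^{2i}$. The fast channel alone achieves the error $\mathbb E\,v(A(t))$. In any scheme, no packet sent after $t-\min(A(t),d_{\min})$ has arrived by $t$, so the error is at least $\mathbb E\,v(\min(A(t),d_{\min}))$. The difference is
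$$\sum_{m>d_{\min}}a^{2(m-1)}\,\mathbb P(A(t)\ge m)=O(\varepsilon\Lambda^{d_{\min}}).$$

### B. Optimization Problem

The estimation error is $x(t)-\hat x(t)=w(t-1)+z(t)$, where $z(t)=ax(t-1)-\hat x(t)$. The two terms are independent, so the mean-square error is $1+\mathbb E z(t)^2$. Even a perfect fast channel incurs the first term. We therefore study the *excess error*
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,z(t)^2,\qquad J^\star=\inf_{\text{schemes}}J.$$
Our policies send at most two packets per slot. An energy charge $\lambda$ per packet, as in [1], would therefore add at most $2\lambda$ to the optimal cost.

Let $\mathcal H_s$ be the $\sigma$-algebra generated by $U$ and by the source and channel states up to time $s$. Give slot $s$ the *weight*
$$h_s=\begin{cases}\varepsilon,&c(s)=1,\\ 1,&c(s)=0.\end{cases}$$
Let $O(s,t)$ be the event that $c(u)=0$ for all $s<u<t$. For $t\ge s+2$,
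$$h_sq^{t-s}\le \mathbb P(O(s,t)\mid\mathcal H_s)\le h_sq^{t-s-2}. \tag{1}$$
The lower bound also holds for $t=s+1$. Finally,
$$\lim_{t\to\infty}\mathbb P(c(t)=1)=\frac{1-q}{1-q+\varepsilon}\gtrsim1. \tag{2}$$

## III. Launch Plans and Timer Policies

### A. Launch Plans

A plan specifies when to launch during one endless outage that starts after time $0$.

**Definition 1.** A *plan* consists of real times $0=s_0\le s_1\le s_2\le\cdots$ and channels $k_1,k_2,\ldots$ such that $s_j\ge s_i+d_{k_i}$ whenever $1\le i<j$ and $k_i=k_j$. Its *value* is
$$\sup_{i\ge1}\,\bigl(s_i+d_{k_i}-\omega s_{i-1}\bigr). \tag{3}$$
The *effective delay* $D$ is the infimum of the values of all plans.

**Proposition 1.**

a) A finite sequence that satisfies the constraints of Definition 1 and ends at $s_N\ge\gamma d_{\min}$ extends to a plan with no larger value.

b) If all delays equal $d$, then $D=d+\theta$, where
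$$\theta:=\frac{d}{\omega S_{K-1}}=\frac d{\omega+\omega^2+\cdots+\omega^K}.$$

*Proof.* a) Append launches on a channel of delay $d_{\min}$ at the times $s_N+d_{\min},\,s_N+2d_{\min},\ldots$. Each new term of (3) is at most $2d_{\min}-(\omega-1)s_N\le d_{\min}$. The first term of (3) is at least $d_{\min}$.

b) Suppose that a plan has value $d+u$. Then $s_i\le\omega s_{i-1}+u$, so $s_1\le u$ and $s_{K+1}\le\omega^Ks_1+uS_{K-1}$. Two of the first $K+1$ launches share a channel. Hence
$$d\le s_{K+1}-s_1\le(\omega^K-1)u+uS_{K-1}=u\,\omega S_{K-1}.$$
Conversely, take $s_i=\theta S_{i-1}$ for $i\ge1$ and use the channels cyclically. Then $s_{i+K}-s_i=\theta\omega^iS_{K-1}\ge d$, and every term of (3) equals $d+\theta$. ∎

At most $K\lceil\gamma\rceil$ launches can occur before time $\gamma d_{\min}$. By part a), $D$ is therefore the least value of finitely many linear programs, one for each initial sequence of channels.

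### B. Timer Policies

**Definition 2.** A *timer policy* sends the current sample on the fast channel in every slot. A time $\sigma\ge-1$ is a *mark* if $c(\sigma)=1$ or a launch occurs at $\sigma$. At each mark, the policy chooses an integer $\delta(\sigma)\ge2$ and a channel $k(\sigma)$, using only the channel history. If $O(\sigma,\sigma+\delta(\sigma))$ occurs, the timer *expires*, and the current sample is launched on channel $k(\sigma)$ at time $\sigma+\delta(\sigma)$. There are no other launches. The estimator uses $\hat x(t)=a^{t-\sigma}x(\sigma)$, where $x(\sigma)$ is the freshest sample received.

For each policy below, we check that the chosen channel is idle when the timer expires.

**Lemma 1.** Under a timer policy, the timer set at a mark $\sigma$ expires with conditional probability at most $h_\sigma q^{\delta(\sigma)-2}$. Moreover,
$$\sum_{t<T}\mathbb E z(t)^2\lesssim\mathbb E\sum_{\text{marks }\sigma<T}h_\sigma\Lambda^{\delta(\sigma)+d_{k(\sigma)}}. \tag{4}$$

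*Proof.* The first claim follows from (1). Suppose that the freshest sample at time $t$ was taken at $\sigma=t-m$. Then $\sigma$ is a mark and $O(\sigma,t)$ occurs. Also $m<\delta(\sigma)+d_{k(\sigma)}$, since otherwise the packet launched at expiry would have arrived.

Given the channel sequence, the second moment of $z(t)$ is $\sum_{i=1}^{m-1}a^{2i}$. This is zero for $m=1$ and is $\lesssim a^{2m}$ in general. By (1), the expected contribution of $\sigma$ at age $m\ge2$ is $\lesssim h_\sigma\Lambda^m$. Summing over $m$ gives (4). ∎

### C. Blackout Runs

The lower bounds must handle launches that depend on the source. For any scheme, the *blackout run from $s$* is the run with the same seed and source, but with $c(t)$ replaced by $0$ for every $t>s$. Given $\mathcal H_s$, it is independent of the true future channel states. On $O(s,t)$, it agrees with the true run up to and including the decisions and the estimate at time $t$.

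Let $s+\tau_s$ be the time of the first launch after $s$ in this run, so that $1\le\tau_s\le\infty$. In the true run, we call $t$ an *alarm* if a launch occurs at $t$ and $c(t)=0$.

## IV. Main Results

### A. Slow Channels with Arbitrary Delays

**Theorem 1.** Under Assumption 1, for all $K$, all delays and all $\varepsilon$,
$$\varepsilon\Lambda^{D}\lesssim J^\star\lesssim\varepsilon\,(1+\varepsilon d_{\max})^{\gamma}\Lambda^{D}.$$

*Proof.* **Upper bound.** Take a plan of value at most $D+1$. Let $b$ be the least integer with $(1+\varepsilon d_{\max})q^{b-2}\le1/2$. Then $b\ge2$ and $\Lambda^b\lesssim(1+\varepsilon d_{\max})^\gamma$.

The policy keeps a stage $i$, initially $1$. The stage increases by one at each launch. It returns to $1$ at any mark $\sigma$ with no launch in $(\sigma-d_{\max},\sigma]$. At a mark, after this update, the policy chooses channel $k_i$ and timer
$$\delta_i=b+\lceil s_i-s_{i-1}\rceil.$$
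All slow channels are idle at a return to stage $1$. Between returns, launches are at least as far apart as in the plan. The policy is therefore feasible.

Let $W_i$ be the expected total weight of the stage-$i$ marks before time $T$. Stage-$1$ marks are good slots, so $W_1\le\varepsilon(T+1)$. A visit to any later stage contains one launch and fewer than $d_{\max}$ other marks. Its total weight is at most $1+\varepsilon d_{\max}$. By Lemma 1,
$$W_{i+1}\le(1+\varepsilon d_{\max})q^{\delta_i-2}W_i\le\tfrac12q^{s_i-s_{i-1}}W_i.$$
Thus $W_i\le2^{1-i}q^{s_{i-1}}\varepsilon(T+1)$, and (4) gives
$$J\lesssim\varepsilon\Lambda^b\sum_{i\ge1}2^{-i}\Lambda^{s_i+d_{k_i}-\omega s_{i-1}}\lesssim\varepsilon\Lambda^{b+D}.$$

**Lower bound.** Fix a scheme and a good slot, and relabel that slot as time $0$. Work conditionally on $\mathcal H_0$. Let $\tilde z$ be the process $z$ in the blackout run from $0$, and define $u$ by
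$$\Lambda^{u}=\sum_{t=2}^{L}q^{t}\,\mathbb E\,\tilde z(t)^2.$$
The horizon $L\ge\gamma d_{\min}+2$ is chosen below and depends only on $a$, $q$ and the delays.

By (1), the true run satisfies
$$\sum_{t=2}^L\mathbb E\bigl[z(t)^2\mathbf 1_{O(0,t)}\bigr]\ge\varepsilon\Lambda^u.$$
Each time has exactly one last good slot before it, so these contributions add over good slots. By (2), it suffices to prove $u\ge D-C$. We may assume $u<D$.

We extract a plan from the blackout run. Let $\mathcal K_t$ be generated by $\mathcal H_0$ and the source up to time $t$. Put $s_0=0$ and $\eta_i=2^{-i-2}$. While $s_{i-1}<\gamma d_{\min}$, perform the following step $i$.

- Let $A_i$ be the earliest arrival time of a packet launched after $s_{i-1}$, with $A_i=\infty$ if there is none.
- Let $n_i$ be the largest integer $n\le L$ with $\mathbb P(A_i>n\mid\mathcal K_{s_{i-1}})\ge\eta_i$. Note that $n_i\ge s_{i-1}+2$.
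- If $n_i<L$ and $A_i\le n_i+1$, let $s_i$ be the first time after $s_{i-1}$ at which a packet arriving by $n_i+1$ is launched, and let $k_i$ be its channel. Otherwise the construction fails.

Since the delays are fixed, each $s_i$ is a stopping time, taken to be infinite upon failure. Lemma 2, applied between the times $s_{i-1}$ and $n_i$, gives
$$\Lambda^u\gtrsim\eta_i^3\,\mathbb E\bigl[\Lambda^{n_i-\omega s_{i-1}}\mathbf 1(\text{step }i\text{ is performed})\bigr].$$
By Markov's inequality, there is a constant $C_0$ such that, outside an event of probability $\eta_i$, step $i$ is either not performed or satisfies
$$n_i-\omega s_{i-1}\le u+C_0i. \tag{5}$$

The $s_i$ are strictly increasing integers, so there are at most $\gamma d_{\min}+1$ steps. Choose
$$L>\omega\gamma d_{\min}+D+C_0(\gamma d_{\min}+1).$$
Then (5) implies $n_i<L$. In that case, the maximality of $n_i$ shows that step $i$ fails with conditional probability less than $\eta_i$.

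Since $2\sum_i\eta_i=1/2$, there is a realization on which no step fails and (5) always holds. It yields a feasible finite sequence with $s_N\ge\gamma d_{\min}$ and
$$s_i+d_{k_i}-\omega s_{i-1}\le u+1+C_0i.$$
Replace each $s_i$ by $s_i+\gamma C_0i$. This preserves feasibility and adds $\omega\gamma C_0-C_0i$ to the left side. Proposition 1a) now gives $D\le u+1+\omega\gamma C_0$. ∎

### B. Slow Channels with a Common Delay

For equal delays, we close the polynomial gap in Theorem 1. Define
$$\mu=(K-\log_\omega d)_+,\qquad M=\frac{\min(\omega^K,d)}{1+\mu}.$$

**Theorem 2.** Let Assumption 1 hold, and let all $K$ slow channels have delay $d$. Then
$$J^\star\asymp\varepsilon\,(1+\varepsilon M)^{\gamma}\,\Lambda^{\,d+d/(\omega+\omega^2+\cdots+\omega^K)},$$
uniformly over $d\ge2$, $K\ge1$ and $\varepsilon\in(0,1)$. A timer policy attains this order.

*Proof.* **Upper bound.** Use the slow channels cyclically. At a mark $\sigma$, let $t^{(j)}\le\sigma$ be the time of the $j$-th most recent launch. Set
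$$y_j(\sigma)=\frac{t^{(j)}+d-\sigma}{S_{K-j}}\quad(1\le j\le K),\qquad
\delta(\sigma)=b+\bigl\lceil\max\{\theta,y_1(\sigma),\ldots,y_K(\sigma)\}\bigr\rceil, \tag{6}$$
omitting launches that do not exist. The integer $b\ge2$ is chosen below. The term $j=K$ ensures $\sigma+\delta(\sigma)\ge t^{(K)}+d$, so the policy is feasible.

By (4),
$$\sum_{t<T}\mathbb Ez(t)^2\lesssim\Lambda^{d+b}\,\mathbb E\sum_{\text{marks }\sigma<T}h_\sigma\Bigl(\Lambda^\theta+\sum_{j}\Lambda^{y_j(\sigma)}\mathbf 1(y_j(\sigma)>1)\Bigr). \tag{7}$$
We charge the term with index $j$ to the launch at $t^{(j)}$.

*Step 1: The charge to one launch.* Condition on a launch at time $t_0$ and on its past. For $1\le j\le K$, let *phase $j$* consist of the marks at which $t^{(j)}=t_0$. For a mark in phase $j$, put
$$Z(\sigma)=\Lambda^{y_j(\sigma)}\,2^{-\mu(\sigma-t_0)/d}.$$
Let $Z_j$ be the value of $Z$ at the launch that opens phase $j$, or zero if the phase never opens. Let $V_j$ be the sum of $h_\sigma Z(\sigma)$ over phase $j$. Note that $Z_1=\Lambda^{\omega\theta}$.

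Within a phase, $\log Z$ decreases per slot by at least
$$\frac{\log\Lambda}{S_{K-1}}+\frac{\mu\log2}{d}\gtrsim\frac1M.$$
For $\mu=0$, this bound follows from $S_{K-1}\lesssim\omega^K=M$. For $\mu>0$, it follows from $S_{K-1}\lesssim d\omega^\mu$ and $\omega^{-\mu}+\mu\gtrsim1+\mu$. Every mark of a phase except the first has weight $\varepsilon$. Hence, for a constant $C_1\ge1$,
$$V_j\le C_1(1+\varepsilon M)Z_j. \tag{8}$$

Now let $j<K$, and suppose that the timer $\delta$ set at a mark $\sigma$ of phase $j$ expires. Write $y=y_j(\sigma)$. Since $\delta\ge y+b$,
$$y_{j+1}(\sigma+\delta)=\frac{yS_{K-j}-\delta}{S_{K-j-1}}\le\omega y.$$
The probability of expiry is at most $h_\sigma q^{b-2}\Lambda^{(1-\omega)y}$. Summing over the marks of phase $j$ gives
$$\mathbb EZ_{j+1}\le q^{b-2}\,\mathbb EV_j. \tag{9}$$

Let $b$ be the least integer with $C_1(1+\varepsilon M)q^{b-2}\le1/4$. Then (8) and (9) give
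$$\mathbb EV_j\lesssim4^{-j}(1+\varepsilon M)\Lambda^{\omega\theta}.$$
If $y_j(\sigma)>1$, then $\sigma-t_0<d$ and $\omega^{K-j}<d$. The second inequality gives $j\ge\mu$, so $\Lambda^{y_j(\sigma)}\le2^jZ(\sigma)$. The expected charge to one launch is therefore at most
$$\sum_j2^j\,\mathbb EV_j\lesssim(1+\varepsilon M)\Lambda^{\omega\theta}. \tag{10}$$

*Step 2: The number of launches.* Let $F$ be the expected number of launches before time $T$. The marks before $T$ have expected total weight at most $\varepsilon(T+1)+F$. Lemma 1 gives
$$F\le q^{\theta+b-2}\bigl(\varepsilon(T+1)+F\bigr).$$
Hence $F\lesssim\varepsilon q^{\theta+b}T$, and the expected total weight is $\lesssim\varepsilon T$. Substituting into (7) and using (10),
$$J\lesssim\varepsilon\Lambda^{d+b}\bigl(\Lambda^\theta+q^{b}(1+\varepsilon M)\,q^\theta\Lambda^{\omega\theta}\bigr)\lesssim\varepsilon\Lambda^{d+b+\theta}.$$
Since $\Lambda^b\lesssim(1+\varepsilon M)^\gamma$, this proves the upper bound.

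**Lower bound.** Lemma 3a) with $n=1$ shows that every scheme satisfies
$$J\gtrsim\varepsilon\Lambda^d. \tag{11}$$
This suffices when $d$ is bounded by a constant, so assume that $d$ is large. Let $y_*$ be the constant of Lemma 5, and let $m_0$ be the largest integer with $y_*S_{m_0}\le d/2$. Then $S_{m_0}\asymp d$ and $m_0=\log_\omega d+O(1)$.

Fix a time $s$. Let $X$ be the conditional expectation, given $\mathcal H_s$, of the sum of $z(t)^2$ over $s<t\le s+Cd$, where $C$ is a sufficiently large constant. It suffices to show that
$$X\gtrsim\varepsilon d\,(1+\varepsilon M)^\gamma\Lambda^{d+\theta}. \tag{12}$$

*Case i) $K\le m_0+1$.* Put $P=1+\varepsilon S_{K-1}$, so that $P\gtrsim1+\varepsilon M$. Apply Lemma 4 with $\ell=d$, $k=1$ and
$$n=\lceil\theta+\gamma\log_\Lambda P\rceil\lesssim d.$$
Alternative a) gives (12) directly. In the other two alternatives, an alarm occurs in $(s,s+d+n]$ with probability $\gtrsim\min(1,\varepsilon dq^n)$. We have
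$$\varepsilon dq^n\asymp\frac{\varepsilon d}{P}\,q^{\theta}\le\omega\theta q^\theta\lesssim1,$$
so this probability is $\gtrsim\varepsilon dq^\theta/P$. Apply Lemma 5 at the first alarm, with $m=K-1$ and $R=d$. This gives
$$X\gtrsim\frac{\varepsilon dq^\theta}{P}\,P^{1+\gamma}\Lambda^{d+\omega\theta}=\varepsilon dP^\gamma\Lambda^{d+\theta}.$$

*Case ii) $K>m_0+1$.* Put $k=K-m_0$ and $\ell=\lfloor d/4\rfloor$. Here $\theta\lesssim1$ and $M\lesssim d/k$. Let $\kappa$ be the constant of Lemma 4. If $\kappa\varepsilon\ell q\le k$, then $\varepsilon M\lesssim1$, and (11) suffices.

Otherwise, let $n$ be the largest integer with $\kappa\varepsilon\ell q^n>k$. For large $d$, we have $1\le n\le d/4$. Also $\Lambda^n\gtrsim(1+\varepsilon M)^\gamma$. Alternative c) of Lemma 4 is now impossible, and alternative a) gives (12).

In alternative b), with probability at least $\kappa$, there are $k$ alarms in $(s,s+d/2]$. They occupy $k$ different channels beyond time $s+d$. Apply Lemma 5 at the $k$-th alarm, with $m=m_0$ and $R=\lceil d/2\rceil$. This gives $X\gtrsim(1+\varepsilon d)^{1+\gamma}\Lambda^d$, which implies (12). ∎

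**Corollary 1.** In the setting of Theorem 2, fix $K$ and $A\ge1$. If a scheme has $J\le AJ^\star$, then the expected long-run fraction of time during which some slow channel is busy is $O(dq^{\theta})$ as $d\to\infty$. The implied constant depends only on $a$, $q$, $K$ and $A$.

*Proof.* Let $f$ be the upper limit of the expected fraction of slots with a launch. A launch at $t$ is decided before $c(t)$ is known, so it is an alarm with conditional probability at least $\min(\varepsilon,q)\gtrsim\varepsilon$.

For large $d$, Lemma 5 with $m=K-1$ and $R=d$ assigns expected cost $\gtrsim\Lambda^{d+\omega\theta}$ to the $2d$ slots after each alarm. Each slot lies in at most $2K$ such windows. Thus $J\gtrsim\varepsilon f\Lambda^{d+\omega\theta}/K$. Since $M\le\omega^K$, Theorem 2 gives $f=O(q^\theta)$. The busy fraction is at most $df$. ∎

### C. Intuition Behind the Exponent

Consider one slow channel, and a sensor that launches after $u$ slots of outage. A large error can arise in two ways.

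1. The outage continues until the backup arrives. This contributes about $\varepsilon\Lambda^{u+d}$.
2. A further backup is needed just after the launch, while the channel is busy. It cannot arrive for about $2d$ slots. This contributes about $\varepsilon q^u\Lambda^{2d}$.

Launching early makes the second event too likely. The two terms balance at $u=d/\omega$.

With more channels, a state in which several are busy is rare, so the sensor can tolerate a larger error there. Successive waits can grow as $\theta,\omega\theta,\omega^2\theta,\ldots$ while contributing equally to the cost. The first channel returns in time when $(\omega+\cdots+\omega^K)\theta=d$. The factor $(1+\varepsilon M)^\gamma$ accounts for separate outages that draw on the same reserve.

### D. Restricted Architectures

Call a scheme *time-triggered* if its launch times depend only on $U$. This includes keeping every slow channel permanently busy. Let $J^\star_{\rm tt}$ be the infimum of $J$ over such schemes.

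**Proposition 2.** Under Assumption 1, with $K$ slow channels of delay $d$,
$$d^{-1}\varepsilon\Lambda^{d+d/K}\lesssim J^\star_{\rm tt}\lesssim\varepsilon\Lambda^{d+d/K}.$$

*Proof.* Let $n=\lceil d/K\rceil$. For the upper bound, always use the fast channel and launch every $n$ slots. The freshest sample then has age less than $d+n$. It has age $m\ge2$ with probability $\lesssim\varepsilon q^m$. Summing $\varepsilon q^ma^{2m}$ gives the bound.

For the lower bound, a launch at $t$ is followed by at most $K-1$ launches in $(t,t+d)$. Hence every interval of $2d$ slots contains a time $s$ with $\tau_s\ge n$. Apply Lemma 3a) at these times. ∎

The *exclusive* architecture of [1] has one slow channel, of delay $d$. A launch at time $t$ forbids use of the fast channel at times $t,\ldots,t+d-1$. Let $J^\star_{\rm ex}$ be the infimum of $J$ under this restriction.

**Theorem 3.** Under Assumption 1, uniformly in $d$ and $\varepsilon$,
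$$J^\star_{\rm ex}\asymp\varepsilon\,(\varepsilon+q^d)^{1/\omega}\,(a^4q)^d.$$
This order is attained by a policy that never idles voluntarily and uses the estimator of [1].

*Proof.* Put $r=\varepsilon+q^d$. Since $ra^{2d}>1$, we can choose an integer $n\ge2$ with $a^{2n}\asymp ra^{2d}$. Then both
$$\varepsilon a^{2d}\Lambda^n\qquad\text{and}\qquad\varepsilon q^n\,ra^{4d} \tag{13}$$
have the order claimed in the theorem.

**Upper bound.** After a successful fast transmission at $\sigma$, keep using the fast channel, and launch at $\sigma+n$ if $O(\sigma,\sigma+n)$ occurs. After a launch at $t$, try the fast channel at $t+d$. If that attempt fails, launch again at $t+d+1$. Estimate from the freshest sample.

A sample delivered by the fast channel is used up to age $n+d-1$ at most. It is used at age $m\ge2$ with probability $\lesssim\varepsilon q^{\min(m,n)}$. Its expected contribution is thus $\lesssim\varepsilon a^{2d}\Lambda^n$.

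A sample launched at $t$ is used at age $d$. It is used beyond that age only if $c(t+d)=0$, and then up to age $2d$. This event has conditional probability at most $q^d+\varepsilon/(1-q)\lesssim r$. The expected contribution of the sample is $\lesssim a^{2d}+ra^{4d}\lesssim ra^{4d}$.

The conditional probability that $c(t+d)=1$ is bounded below by a positive constant. For $\varepsilon\le1/2$, it is at least $\min(1-q,1/2)$. For $\varepsilon>1/2$, it is at least $(1-q)\min(q,1/2)$. Runs of consecutive launches therefore have bounded mean length, and the launch rate is $\lesssim\varepsilon q^n$. The two contributions give (13).

**Lower bound.** We first prove an estimate for two situations: either $\sigma=s$, or $s$ is a launch time and $\sigma=s+d-1$. In both, nothing is sent during $(s,\sigma]$. Condition on $\mathcal H_s$ and the channel states up to $\sigma$. Suppose that $\tau_\sigma\ge\nu$ has conditional probability at least $1/2$, where $\nu\ge1$ is an integer. Put $L=\nu+\lceil\omega d\rceil$, and consider the following events.

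- For $\nu\le j<L$, on $\{\tau_\sigma=j\}\cap O(\sigma,\sigma+j)$, no packet sent after $s$ arrives by time $\sigma+j+d-1$.
- On $\{\tau_\sigma\ge L\}\cap O(\sigma,\sigma+L)$, no packet sent after $s$ arrives by time $\sigma+L$.

Let $p_j$ be the conditional probability that $\min(\tau_\sigma,L)=j$. By Lemma 2 and (1), the expected cost on these events, at these times, is
$$\gtrsim h_\sigma a^{2(\sigma-s)}\Bigl(a^{2d}\sum_{j=\nu}^{L-1}\Lambda^jp_j^3+\Lambda^Lp_L^3\Bigr)\gtrsim h_\sigma a^{2(\sigma-s+d)}\Lambda^\nu. \tag{14}$$
For the last step, note that $\sum_{j=\nu}^Lp_j\ge1/2$. Hence either $p_L\ge1/4$, or $p_j\gtrsim\Lambda^{-(j-\nu)/3}$ for some $\nu\le j<L$.

First let $s$ be an alarm, and take $\sigma=s+d-1$ and $\nu=1$. Since $\mathbb E[h_\sigma\mid\mathcal H_s]\ge\max(\varepsilon,q^{d-1})\gtrsim r$, the bound (14) assigns expected cost $\gtrsim ra^{4d}$ to the next $O(d)$ slots. Alarms are at least $d$ slots apart, so these windows have bounded overlap.

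Next let $s$ be a good slot. If $\mathbb P(\tau_s\ge n\mid\mathcal H_s)\ge1/2$, then (14) with $\sigma=s$ and $\nu=n$ assigns it cost $\gtrsim\varepsilon a^{2d}\Lambda^n$. The cost at a given time $t$ is assigned at most twice in this way. Indeed, $s$ must be either the last good slot before $t-d+1$ or the slot $t-L$.

If instead $\mathbb P(\tau_s\ge n\mid\mathcal H_s)<1/2$, then Lemma 3b) gives an alarm before the next good slot with probability at least $\varepsilon q^n/2$. Different good slots give different alarms. By (2), $J$ is therefore at least a constant times the smaller quantity in (13). ∎

**Remark 2.** The proofs use the source only through Lemma 2 and the bound $\lesssim a^{2m}$ on the error of a sample of age $m$. Both hold for a vector source $x(t+1)=Ax(t)+w(t)$ with standard Gaussian noise, provided that $A$ has spectral radius $|a|$ and $\sup_m\|A^m\|/|a|^m<\infty$. In Lemma 2, one projects onto a leading left singular vector of $A^{t-s-1}$. Theorems 1–3 thus hold for such sources, with $\|z(t)\|^2$ in place of $z(t)^2$ and with constants that also depend on $A$.

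## V. Numerical Illustration

Take $a=1.25$ and $q=0.8$, so that $\Lambda=1.25$ and $\omega=2$. The table lists the exponent $\lim_{d\to\infty}d^{-1}\log_\Lambda J$ of the least excess error in each class, for fixed $\varepsilon$. The entries are evaluated from the formulas above.

| Slow channels $K$ | Exclusive | Time-triggered | All schemes |
|---|---|---|---|
| 1 | $3$ | $2$ | $3/2$ |
| 2 | – | $3/2$ | $7/6$ |
| 3 | – | $4/3$ | $15/14$ |
| 5 | – | $6/5$ | $63/62$ |

Unlimited slow capacity gives the exponent $1$. Five channels held in reserve give the same exponent as 62 time-triggered channels.

The theorems also determine how slow a backup may be when outages are rare. Fix $K$ and let $\varepsilon\to0$. By Theorem 2, the optimal error stays bounded if and only if
$$d\Bigl(1+\frac1{\omega+\cdots+\omega^K}\Bigr)\le\log_\Lambda\frac1\varepsilon+O(1).$$
By Theorem 3, the corresponding condition for the exclusive architecture is $d(\omega+1/\omega)\le\log_\Lambda(1/\varepsilon)+O(1)$. In the example, simultaneous use of the same two channels increases the tolerable delay by the asymptotic factor $5/3$.

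## VI. Conclusion

We studied remote estimation over hybrid channels when the fast channel alone cannot keep the error bounded. For reliable slow channels with a common fixed delay, we determined the optimal excess error up to a constant factor. Timers that hold the slow channels in reserve attain this order. Access to the source values, coding and nonlinear estimation cannot improve it. For unequal delays, the effective delay gives the exponential order, but the exact polynomial factor remains open. Slow channels that lose packets, or that are shared by several sensors, are not covered by our results.

## Appendix

**Lemma 2.** Let $t\ge s+2$, and let $\mathcal G_s$ be generated by $\mathcal H_s$ and the entire channel sequence. Let $B$ be an event on which no packet sent after time $s$ has arrived by time $t$. Then every scheme satisfies
$$\mathbb E[z(t)^2\mathbf 1_B\mid\mathcal G_s]\ge\tfrac13\,a^{2(t-s-1)}\,\mathbb P(B\mid\mathcal G_s)^3.$$
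The same holds in a blackout run, with its own channel sequence.

*Proof.* On $B$, the estimate equals the one computed from packets sent by time $s$, which is $\mathcal G_s$-measurable. Thus $z(t)=\xi+g$ on $B$, where $g$ is $\mathcal G_s$-measurable and
$$\xi=\sum_{i=s}^{t-2}a^{t-1-i}w(i).$$
The variable $\xi$ is Gaussian and independent of $\mathcal G_s$, with variance $v\ge a^{2(t-s-1)}$. The bound on its density gives $\mathbb P(|\xi+g|\le u\sqrt v\mid\mathcal G_s)\le u$ for all $u\ge0$. With $p=\mathbb P(B\mid\mathcal G_s)$, it follows that
$$\mathbb E[z(t)^2\mathbf 1_B\mid\mathcal G_s]\ge v\int_0^p2u(p-u)\,du=\frac{vp^3}{3}.$$
The only property of the channel sequence used here is its independence from the source. ∎

In the remaining lemmas, all slow channels have delay $d$ and the scheme is arbitrary. The lemmas extend to stopping times of $(\mathcal H_t)$ by partitioning according to the value of the stopping time.

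**Lemma 3.** Fix $s$ and an integer $n\ge1$.

a) If $\mathbb P(\tau_s\ge n\mid\mathcal H_s)\ge1/2$, then
$$\mathbb E[z(s+n+d-1)^2\mid\mathcal H_s]\gtrsim h_s\Lambda^{d+n}.$$

b) Otherwise, with conditional probability at least $h_sq^n/2$, the first launch after $s$ occurs before time $s+n$ and before the next good slot. In particular, it is an alarm.

*Proof.* a) Let $t=s+n+d-1$ and $B=\{\tau_s\ge n\}\cap O(s,t)$. On $B$, no packet sent after $s$ arrives by $t$. Also $\mathbb P(B\mid\mathcal G_s)\ge\frac12\mathbf 1_{O(s,t)}$. Apply Lemma 2 and (1).

b) The stated event contains the disjoint events $\{\tau_s=j\}\cap O(s,s+j+1)$ for $1\le j<n$. By conditional independence and (1), their total probability is at least $h_sq^n/2$. ∎

**Lemma 4.** There is a constant $\kappa>0$ with the following property. Fix $s$ and integers $\ell,n,k\ge1$. Let $N$ be the number of alarms in $(s,s+\ell+n]$, and put $W=h_s+\varepsilon\ell$. Conditionally on $\mathcal H_s$, at least one of the following holds:

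a) $\mathbb E\sum_{t=s+1}^{s+\ell+n+d}z(t)^2\ge\kappa W\Lambda^{d+n}$;

b) $\mathbb P(N\ge k)\ge\kappa$;

c) $\mathbb E\min(N,k)\ge\kappa Wq^n$.

*Proof.* We may assume $\mathbb P(N\ge k)<(1-q)/2$, since otherwise b) holds. Call $\sigma\in[s,s+\ell)$ a *starting point* if $\sigma=s$, or if $c(\sigma)=1$ and $(s,\sigma]$ contains fewer than $k$ alarms. This property is $\mathcal H_\sigma$-measurable.

Any two consecutive slots after $s$ contain a good slot with probability at least $1-q$. Since $h_s\ge\varepsilon$, the expected total weight of the starting points is at least
$$h_s+\varepsilon\Bigl\lfloor\frac{\ell-1}{2}\Bigr\rfloor\frac{1-q}2\gtrsim W.$$

Classify the starting points according to the two cases of Lemma 3. One class carries at least half of the expected weight. If it is the first class, then a) holds, because the times $\sigma+n+d-1$ are distinct.

If it is the second class, consider the alarms supplied by Lemma 3b). Each occurs before the next good slot, so different starting points supply different alarms. Each is among the first $k$ alarms in $(s,s+\ell+n]$. Hence c) holds. ∎

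The last lemma bounds the cost of having only $m$ channels left in reserve.

**Lemma 5.** There are constants $\kappa_*>0$ and $y_*\ge1$ with the following property. Let $0\le m<K$, and let $R$ be an integer with $y_*S_m\le R\le d$. Suppose that $c(s)=0$ and that, after the launches at time $s$, at least $K-m$ slow channels cannot accept a packet before time $s+R$. Then
$$\mathbb E\Bigl[\sum_{t=s+1}^{s+R+d}z(t)^2\Bigm|\mathcal H_s\Bigr]\ge\kappa_*(1+\varepsilon S_m)^{1+\gamma}\Lambda^{d+R/S_m}. \tag{15}$$

*Proof.* We use induction on $m$. The implied constants in this proof do not depend on $m$, $\kappa_*$ or $y_*$. For $m=0$, we have $\tau_s\ge R$ and $h_s=1$. Lemma 3a) then gives (15) for every sufficiently small $\kappa_*$.

Let $m\ge1$, and denote the left side of (15) by $X$. Put
$$y=\frac R{S_m},\qquad P=1+\varepsilon S_m,\qquad Y=\kappa_*P^{1+\gamma}\Lambda^{d+y}.$$
We must show that $X\ge Y$. Choose
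$$\ell=\lceil S_m\rceil,\qquad n=\bigl\lceil\log_\Lambda\bigl(\sqrt{\kappa_*}\,P^\gamma\Lambda^y\bigr)\bigr\rceil.$$
We take $\kappa_*\le1$, and take $y_*$ large enough in terms of $\kappa_*$ that $n\ge1$. Since $\log P\le S_m$, we have $\ell+n\le y+CS_m$. Using $S_m-1=\omega S_{m-1}$, we obtain
$$\frac{R-\ell-n}{S_{m-1}}\ge\omega y-C_2 \tag{16}$$
for a constant $C_2$. Take $y_*\ge\gamma C_2$, so that the right side is at least $y\ge y_*$. In particular, $\ell+n<R$.

Let $\zeta$ be the first alarm after $s$, and let $p=\mathbb P(\zeta\le s+\ell+n\mid\mathcal H_s)$. On this event, $c(\zeta)=0$, and one more channel is unavailable until at least $s+R$. By (16), the induction hypothesis applies at $\zeta$, with $m-1$ in place of $m$ and $s+R-\zeta$ in place of $R$. Since $1+\varepsilon S_{m-1}\gtrsim P$, it gives
$$X\gtrsim p\,\kappa_*P^{1+\gamma}\Lambda^{d+\omega y}=p\,\Lambda^{(\omega-1)y}\,Y. \tag{17}$$

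Now apply Lemma 4 with $k=1$, noting that $W\ge P$.

- In alternative a), $X\gtrsim P\Lambda^{d+n}\ge\kappa_*^{-1/2}Y$.
- In alternative b), (17) gives $X\gtrsim\Lambda^{(\omega-1)y_*}Y$.
- In alternative c), $p\gtrsim Pq^n\gtrsim\kappa_*^{-(\omega-1)/2}\Lambda^{-(\omega-1)y}$. Then (17) gives $X\gtrsim\kappa_*^{-(\omega-1)/2}Y$.

Choose first $\kappa_*$ sufficiently small and then $y_*$ sufficiently large. Then $X\ge Y$ in all three cases, which completes the induction. ∎
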